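# Forcing Stochastic Block Models with Few Homomorphism Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an additive constant, how many homomorphism densities are needed to single out a stochastic block model with $q$ blocks among all graphons. Lovász and Sós showed that finitely many suffice, but previous bounds on their number are exponential or require a non-degenerate model. We prove that $q(q+3)/2+5$ connected patterns always suffice and that almost every model needs at least $q(q+3)/2$. Our approach is to sample the patterns from a distribution under which each draw removes one dimension from the set of competing graphons. It also yields $\mathcal O(q^2)$ patterns of polynomial size that force all models with $q$ blocks at once.

## 1 Introduction

We ask how few homomorphism densities are enough to recognise a stochastic block model. For one block the answer is classical: a large graph with the edge and 4-cycle densities of a random graph has all the densities of that random graph (Chung et al., 1989). Lovász and Sós (2008) proved that every model with $q$ blocks is likewise *forced* by finitely many patterns, which left open how economical such a family can be. Later work reduced the number of vertices per pattern (Lovász, 2012; Grzesik et al., 2024). To our knowledge, no polynomial bound on the *number* of patterns was known for general models. We show that in the worst case this number lies between $q(q+3)/2$ and $q(q+3)/2+5$. One density per parameter of the model, and six more, are thus always enough.

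Our starting point is the expectation-complete embedding of Welke et al. (2023). They replace the full vector of homomorphism counts by randomly drawn entries. Every pair of non-isomorphic graphs is separated with positive probability, so repeated sampling separates all pairs in a finite class. Two obstacles arise in our setting. The competitors of a block model form an infinite-dimensional space, and we can afford to waste only a constant number of patterns. We overcome the first with a few explicit patterns and a restriction on vertex degrees. For the second we design a distribution whose separation probability is arbitrarily close to one.

Section 2 fixes the terminology and states the lower bound (Proposition 2). Section 3 reduces the competitors to a finite-dimensional set (Lemmas 6 and 7). Section 4 constructs the random patterns (Theorem 8). Section 5 proves the upper bound (Theorem 10) and gives one family for all models (Theorem 11). We compare with earlier work in Section 6 and list open questions in Section 7.

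## 2 Background and Notation

A *pattern* is a finite simple graph, and $[n]=\{1,\dots,n\}$. A *graphon* is a symmetric measurable function $U:[0,1]^2\to[0,1]$. Its *rows* are the functions $U_x=U(x,\cdot)\in L^2[0,1]$, and the *degree* of $x$ is $d(x)=\int U_x$. The *homomorphism density* of a pattern $F$ is
$$t(F,U)=\int\prod_{uv\in E(F)}U(x_u,x_v)\prod_{v\in V(F)}dx_v .$$
A pattern *separates* two graphons if its densities in them differ. Graphons that no pattern separates are *weakly isomorphic*. A *$q$-step graphon*, or stochastic block model, is constant on the products of the parts of a partition of $[0,1]$ into at most $q$ measurable *steps*.

The *dimension* of a subset of $\mathbb R^n$ is that of its Zariski closure. We use two standard facts (Bochnak et al., 1998). A proper algebraic subset of an irreducible algebraic set has smaller dimension. A semialgebraic set that projects to $\mathbb R^d$ with finite fibres has dimension at most $d$.

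### 2.1 Forcing Families

**Definition 1.** A family $\mathcal F$ of patterns *forces* a graphon $W$ if every graphon $U$ with $t(F,U)=t(F,W)$ for all $F\in\mathcal F$ is weakly isomorphic to $W$.

The competitor $U$ need not be a step graphon. Throughout, let
$$d_q=q(q+3)/2 .$$
A $q$-step graphon has $d_q-1$ parameters, namely $q-1$ step sizes and $q(q+1)/2$ values. Forcing it typically takes at least one pattern more.

**Proposition 2.** *For Lebesgue-almost every choice of the parameters, no family of fewer than $d_q$ patterns forces the resulting $q$-step graphon.*

We defer the proof to Appendix A.1.

## 3 Reduction to Finitely Many Parameters

Fix $q\ge1$ and let $\Delta=q+1$. We first confine the competitors to the following class, named after the model of Karrer and Newman (2011).

**Definition 3.** A graphon $U$ is a *degree-corrected model with $r$ classes* if there are

- disjoint sets $X_1,\dots,X_r$ of positive measure,
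- a bounded measurable function $s>0$ on their union, and
- a symmetric non-negative matrix $B$ with non-zero, pairwise non-proportional rows,

such that almost everywhere $U(x,y)=s(x)s(y)B_{ij}$ on $X_i\times X_j$, and $U=0$ elsewhere.

**Lemma 4.** *Suppose that, outside a null set, the non-zero rows of $U$ have at most $r$ directions. Then $U$ is a degree-corrected model with at most $r$ classes, and we can take $s=d$.*

*Proof.* Group the points with $d(x)>0$ by direction and discard null groups. On the group $X_i$ we have $U_x=d(x)f_i$ for a fixed $f_i$. By symmetry, $f_i(y)/d(y)=f_j(x)/d(x)$ almost everywhere on $X_i\times X_j$. Both sides therefore equal a constant $B_{ij}=B_{ji}$. The $f_i$ are non-zero and pairwise non-proportional, and hence so are the rows of $B$. ∎

We always rescale $s$ on each class, and $B$ with it, so that $\int_{X_i}s^\Delta=1$. Let $\nu_i$ be the distribution of $s^{2\Delta}$ under the probability measure $s^\Delta dx$ on $X_i$. Its moments are
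$$m_i(k)=\int_{X_i}s^{(2k+1)\Delta},\qquad m_i(0)=1 .$$
For a pattern without isolated vertices,
$$t(F,U)=\sum_{\varphi:V(F)\to[r]}\ \prod_{uv\in E(F)}B_{\varphi(u)\varphi(v)}\prod_{v\in V(F)}\int_{X_{\varphi(v)}}s^{\deg v}. \tag{1}$$
Thus $B$ and the $\nu_i$ determine $U$ up to weak isomorphism. By Lemma 4, a $q$-step graphon is a degree-corrected model whose measures $\nu_i$ consist of at most $q$ atoms in total. Such measures are recognised by a classical argument.

**Lemma 5.** *Let $\nu,\nu^*$ be probability measures on a bounded interval with equal moments up to order $2a-1$, where $\nu^*$ consists of $a$ atoms. Then the moment of order $2a$ of $\nu$ is at least that of $\nu^*$, with equality only if $\nu=\nu^*$.*

*Proof.* If $\tau_1,\dots,\tau_a$ are the atoms, the difference of the two moments is $\int\prod_j(\tau-\tau_j)^2\,d\nu\ge0$. If it vanishes, $\nu$ is supported on the $\tau_j$. The moments up to order $a-1$ then determine its weights. ∎

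For $h\ge1$, the *level-$h$ parameter* of a degree-corrected model is
$$\theta_h(U)=(B,m(1),\dots,m(h)).$$
Let $\Theta_h$ be the set of all tuples of this form with $1\le r\le q$, a matrix $B$ as in Definition 3, and arbitrary positive vectors $m(k)\in\mathbb R^r$. If all degrees of $F$ lie in $\{\Delta,3\Delta,\dots,(2h+1)\Delta\}$, then (1) is a polynomial in $\theta_h(U)$. We write it as $t(F,\theta)$ and evaluate it on all of $\Theta_h$.

### 3.1 Necklaces

We assemble patterns from copies of $K_{\Delta,\Delta}$. A *petal* is a copy attached to the rest of the pattern at one vertex. A *link* is a copy attached at two vertices of the same side. For $z\in[r]^\Delta$ put $b_i(z)=\prod_{k=1}^{\Delta}B_{iz_k}$ and $c(z)=\sum_i b_i(z)$. After summing over their unattached vertices in (1), a petal and a link contribute
$$p_i=\sum_z b_i(z)c(z)^{\Delta-1}\qquad\text{and}\qquad K_{ij}=\sum_z b_i(z)b_j(z)c(z)^{\Delta-2}, \tag{2}$$
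respectively. Both depend only on $B$, and $p_i>0$.

Up to $\Delta+1$ non-zero, pairwise non-proportional vectors $v_i$ have linearly independent $\Delta$-th tensor powers. Indeed, a product of $\Delta$ linear functionals can be chosen to vanish on all the $v_i$ except a prescribed one. Hence the $b_i$ are independent. They vanish wherever $c$ does, so $K$ is positive definite. With
$$Z=\operatorname{diag}\big(m_i(1)\,p_i\big),$$
the matrix $ZK$ is similar to $Z^{1/2}KZ^{1/2}$. It is therefore diagonalisable with positive eigenvalues.

For $\ell\ge2$, the *necklace* $N_\ell$ consists of $\ell$ cyclically ordered vertices, with a link between consecutive ones and a petal at each. It is connected and bipartite, and $t(N_\ell,\theta)=\operatorname{tr}\big((ZK)^\ell\big)$.

**Lemma 6.** *Let $W$ be a degree-corrected model with $0\le r\le q$ classes. Let $U$ be any graphon that agrees with $W$ on $N_2,N_4,\dots,N_{2r+2}$. Then $U$ is a degree-corrected model with $r$ classes, and the matrices $ZK$ of $U$ and $W$ have the same characteristic polynomial.*

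Appendix A.2 contains the proof. The next lemma shows that these $r+1$ patterns also remove $r$ of the $d_r$ dimensions at level one. Its finiteness argument is known from the multiplicative inverse eigenvalue problem (Friedland, 1975).

**Lemma 7.** *The parameters in $\Theta_1$ with $r$ classes and a prescribed characteristic polynomial of $ZK$ form a set of dimension at most $r(r+1)/2$.*

*Proof.* The set is semialgebraic, so it suffices to show that each $B$ admits finitely many $Z=\operatorname{diag}(\zeta)$. Up to sign, the coefficients of the characteristic polynomial are
$$e_k(\zeta)=\sum_{|S|=k}\det(K_S)\prod_{i\in S}\zeta_i,\qquad k\in[r],$$
where the principal minors $\det(K_S)$ are positive. If $\zeta\in\mathbb C^r$ has support $S\ne\emptyset$, then $e_{|S|}(\zeta)\neq0$. So the homogeneous polynomials $e_k$ have no common zero on the unit sphere, and their joint level sets in $\mathbb C^r$ are bounded. A bounded complex algebraic set is finite. ∎

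## 4 Sampling Patterns

We now draw patterns that separate parameters in $\Theta_h$, where $1\le h\le2q$, using only the permitted degrees. A *wire of length $\ell\ge1$* between two vertices is a chain of $\ell+1$ links with a petal at each of its $\ell$ inner joints. It contributes the matrix $K(ZK)^\ell$.

Let $\eta\in(0,1)$, $L=\lceil32q^5/\eta\rceil$, and $\Lambda=\{2q+1,2q+3,\dots,6q-1\}$. We define two distributions, which differ only in a base graph $J$. For $\mathcal D^{\rm bip}_{h,\eta}$ it is $K_{q,q}$. For $\mathcal D^{\rm odd}_{h,\eta}$ it is the complete graph on $q$ vertices with a loop at every vertex. All draws below are uniform and independent.

1. For every edge or loop $uv$ of $J$ and every $\ell\in\Lambda$, draw a number from $[L]$ and join $u$ and $v$ by that many new paths of length $\ell$. Discard the edges of $J$. For every $u\in V(J)$ and $k\in\{0,\dots,h\}$, draw a number from $[L]$ and put that many *marks of type $k$* on $u$. The result is the *skeleton* $H$.
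2. Replace every vertex $u$ of $H$ by a *ring*, a cyclic sequence of vertices with a wire between consecutive ones. The ring has $\Delta$ vertices for each edge at $u$, two for each mark of type 1, and one for each other mark.
3. For every edge $uv$ of $H$, join its $\Delta$ vertices on the ring of $u$ completely to its $\Delta$ vertices on the ring of $v$. For every mark of type 1, join its two ring vertices by a wire. For every mark of type $k\ne1$, join its ring vertex by a wire to a new vertex with $2k$ petals.
4. If there are $w$ wires, draw the length of each from $[\lceil4qw/\eta\rceil]$.

The resulting pattern is connected and has $\operatorname{poly}(q/\eta)$ vertices. Its degrees lie in $\{\Delta,3\Delta,\dots,(2h+1)\Delta\}$. Under $\mathcal D^{\rm bip}_{h,\eta}$ it is bipartite.

To describe what these patterns detect, put
$$C_{ij}=\frac{(B_{ij})^{\Delta^2}}{(p_ip_j)^\Delta},\qquad g_1(i)=\frac1{m_i(1)p_i^3},\qquad g_k(i)=m_i(k)\,p_i^{2k+1}g_1(i)\quad(k\ne1). \tag{3}$$
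Let $\Gamma(\theta)$ be the graph on $[r]$ with vertex labels $g(i)=(g_0(i),\dots,g_h(i))$ and with an edge or loop $ij$, labelled $C_{ij}$, whenever $C_{ij}>0$. The labels determine $p_i=g_0(i)/g_1(i)$, and then the $m_i(k)$ and $B$. Hence $\Gamma(\theta)$ and $\Gamma(\theta')$ are isomorphic exactly if $\theta$ and $\theta'$ differ by a renumbering of the classes. In that case we write $\theta\simeq\theta'$.

The *double cover* of $\Gamma(\theta)$ has a left and a right copy of every vertex $i$, both labelled $g(i)$. It joins the left copy of $i$ to the right copy of $j$, with label $C_{ij}$, whenever $C_{ij}>0$. We write $\theta\sim\theta'$ if there is an isomorphism between the double covers that preserves sides and labels. Two properties follow from the definition.

- Every $\sim$-class is finite, because its members use the same finite set of labels.
- On either side, such an isomorphism gives a bijection between the classes that preserves $p$ and $m(1),\dots,m(h)$.

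**Theorem 8.** *Let $\theta,\theta'\in\Theta_h$.*

*(a) If $\theta\not\sim\theta'$, a pattern drawn from $\mathcal D^{\rm bip}_{h,\eta}$ separates them with probability at least $1-\eta$.*

*(b) If $\theta\sim\theta'$ but $\theta\not\simeq\theta'$, a pattern drawn from $\mathcal D^{\rm odd}_{h,\eta}$ separates them with probability at least $1-\eta$.*

*Proof sketch.* A linear combination of wires of different lengths acts as the diagonal matrix $Z^{-1}$. This contracts every ring to one vertex, and the density becomes a weighted homomorphism count from the skeleton to $\Gamma(\theta)$. These counts determine the relevant components. Finally, a non-zero exponential sum rarely vanishes at random exponents. Appendix A.3 gives the complete argument. ∎

On an infinite set of competitors, we apply the union bound to irreducible components.

**Lemma 9.** *Let $\theta^*\in\Theta_h$ have $r$ classes, and let $Y\subseteq\Theta_h$ be a set of parameters with $r$ classes that has dimension at most $d$. There are at most $d+1$ connected bipartite patterns such that every $\theta\in Y$ that agrees with $\theta^*$ on them satisfies $\theta\sim\theta^*$.*

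*Proof.* Let $Y_0=\{\theta\in Y:\theta\not\sim\theta^*\}$, and suppose that $Y_j$ is non-empty. Its Zariski closure has finitely many irreducible components, say $n$, and each contains a point of $Y_j$. Pick one such point per component. By Theorem 8(a) with $\eta<1/n$, some pattern $F$ separates all these points from $\theta^*$.

The polynomial $t(F,\cdot)-t(F,\theta^*)$ then vanishes identically on no component. Its zero set $Y_{j+1}$ in $Y_j$ is therefore empty or of smaller dimension than $Y_j$. After at most $d+1$ steps, nothing remains. ∎

## 5 Forcing with Few Patterns

We can now prove the main result.

**Theorem 10.** *Every $q$-step graphon is forced by at most $d_q+5$ connected patterns, of which at most one is not bipartite.*

*Proof.* The zero graphon is forced by an edge. Otherwise, write $W$ as a degree-corrected model with $r\ge1$ classes, and mark its data with a star. Let $\nu_i^*$ have $a_i$ atoms, so that $\sum_ia_i\le q$, and let $a=\max_ia_i$. We add patterns in four stages. The choices depend only on $W$, and $U$ denotes any graphon that agrees with $W$ on the patterns chosen so far.

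*Stage 1: the first level.* Take the $r+1$ necklaces of Lemma 6. Then $U$ has $r$ classes and $\theta_1(U)$ lies in the set of Lemma 7. By Lemma 9, another $r(r+1)/2+1$ patterns ensure $\theta_1(U)\sim\theta_1(W)$. This stage uses at most $d_r+2$ patterns.

*Stage 2: higher levels.* For $h=1,\dots,2a-2$, suppose that $\theta_h(U)\sim\theta_h(W)$. There are finitely many possibilities for $\theta_h(U)$ and for the bijection $\pi$ between the classes on the left sides. If $2a_{\pi(i)}\le h$, then $\nu_i=\nu^*_{\pi(i)}$ by Lemma 5, which fixes $m_i(h+1)$. Hence $\theta_{h+1}(U)$ lies in a finite union of affine spaces of dimension
$$n_h=|\{i:2a_i>h\}| .$$
By Lemma 9, another $n_h+1$ patterns ensure $\theta_{h+1}(U)\sim\theta_{h+1}(W)$.

*Stage 3: the last moment.* We now have $\theta_{2a-1}(U)\sim\theta_{2a-1}(W)$. Fix an isomorphism of the double covers, and let $\pi$ be its bijection on either side. Then
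$$m_i(2a)\ge m^*_{\pi(i)}(2a)\qquad\text{for all } i .$$
For $a_{\pi(i)}=a$ this is Lemma 5, and for $a_{\pi(i)}<a$ the two measures already coincide. Add the pattern that consists of one vertex with $4a+1$ petals. Its density is $\sum_i m_i(2a)\,p_i^{4a+1}$. Since $p_i=p^*_{\pi(i)}>0$, agreement on this pattern makes all the inequalities equalities. This holds on both sides, so $\theta_{2a}(U)\sim\theta_{2a}(W)$.

*Stage 4: the finite ambiguity.* The $\sim$-class of $\theta_{2a}(W)$ is finite. By Theorem 8(b) with small $\eta$, one more pattern ensures $\theta_{2a}(U)\simeq\theta_{2a}(W)$. After renumbering, $B=B^*$, and $\nu_i=\nu_i^*$ for all $i$ by Lemma 5. By (1), $U$ and $W$ are weakly isomorphic.

We have used at most $d_r+4+S$ patterns, where $S=\sum_{h=1}^{2a-2}(n_h+1)$. If $a=1$, then $S=0$ and we are done. Otherwise let $e=q-r$, so that $e\ge a-1\ge1$. We have
$$\sum_{h=1}^{2a-1}n_h=\sum_i(2a_i-1)\le r+2e\qquad\text{and}\qquad n_{2a-1}\ge1 .$$
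Thus $S\le r+4e-1$. Using $d_q-d_r=er+e(e+3)/2$ and $r\ge1$, we get
$$S-(d_q-d_r)\le 4e-1-(e-1)r-\frac{e(e+3)}2\le\frac{e(3-e)}2\le1 .$$
The total is therefore at most $d_q+5$. ∎

The non-bipartite pattern cannot be avoided in general. The 2-step graphons of two equal disjoint cliques and of a balanced complete bipartite graph agree on all bipartite patterns.

### 5.1 One Family for All Models

The family of Theorem 10 depends on $W$, and we give no bound on the size of its patterns. At the price of a constant factor, independent sampling removes both drawbacks.

**Theorem 11.** *There is an absolute constant $\kappa\in\mathbb N$ with the following property. Let $\eta=1/(3q+3)$. Let $\mathcal F$ consist of $N_2,N_4,\dots,N_{2q+2}$ and of $\kappa q^2$ independent draws from each of $\mathcal D^{\rm bip}_{2q,\eta}$ and $\mathcal D^{\rm odd}_{2q,\eta}$. All these patterns have $\operatorname{poly}(q)$ vertices. With probability at least $1-2^{-q^2}$, the family $\mathcal F$ forces every $q$-step graphon.*

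We prove this in Appendix A.4. Both theorems give tests for generalised quasirandomness.

**Corollary 12.** *Let $W$ be a $q$-step graphon and let $\mathcal F$ be a forcing family from Theorem 10 or 11. A sequence of graphs $G_n$ converges to $W$ in cut distance if and only if $t(F,G_n)\to t(F,W)$ for all $F\in\mathcal F$.*

*Proof.* The space of graphons is compact in cut distance, and convergence in it is equivalent to convergence of all densities (Lovász, 2012). If the densities in $\mathcal F$ converge to those of $W$, every accumulation point agrees with $W$ on $\mathcal F$ and is thus weakly isomorphic to $W$. The converse is immediate. ∎

## 6 Discussion and Related Work

**Forcing step graphons.** Lovász and Sós (2008) used the patterns with at most $(10q)^q+q$ vertices. Lovász (2012) lowered this to $4(2q+3)^8$ vertices, and Grzesik et al. (2024) to $4q^2-q$ for $q\ge2$. Taking all graphs of the last size gives $2^{\mathcal O(q^4)}$ patterns. When the steps have distinct degrees, $\mathcal O(q)$ vertices suffice (Spencer, 2010; Grzesik et al., 2024). These results optimise the size of the patterns. Ours optimises their number and uses larger patterns.

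**Method of moments.** Bickel et al. (2011) identify a block model from $\mathcal O(q^2)$ tree densities under a linear independence condition. Gunderson et al. (2023) recover it from stars and double stars when the degrees are distinct. Trees cannot handle general models, since all regular graphons of a given degree have the same tree densities. Theorem 11 needs no such assumption, and its statistics also separate the model from every graphon that is not a block model.

**Sampled invariants.** The sample bound of Welke et al. (2023) for graphs with $n$ vertices is $\mathcal O(n^2)$ when the least separation probability is treated as a constant. Theorem 8 supplies such a constant for our parameters. Their embedding can be evaluated in expected polynomial time, which we do not claim for ours. Dimension counting for random invariants appears in Dym and Gortler (2024), who draw from families with continuous parameters. Here every invariant has to be the density of a single graph. The proof of Theorem 11 follows the test sequences of Heintz and Schnorr (1980) and the double sampling of Vapnik and Chervonenkis (1971).

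**Finite graphs.** Chen et al. (2022) determine any finite graph with three adaptively chosen homomorphism counts. Proposition 2 rules out a constant bound once the weights are real.

**Gadgets.** Simulating equality by a linear combination of gadgets is the idea behind the contractors of Lovász and Szegedy (2009). Dyer and Greenhill (2000) and Govorov et al. (2020) use rings of such gadgets to bound degrees in hardness proofs. Reading off a weighted graph from exponential sums follows Cai and Govorov (2020). Our gadgets have to meet an additional constraint. The first level may use only two different degrees, because each further degree would add $r$ unknowns.

## 7 Conclusion

We have shown that the number of homomorphism densities needed to force a model with $q$ blocks is, in the worst case, between $q(q+3)/2$ and $q(q+3)/2+5$. Necklaces confine the competitors to degree-corrected models, and sampled patterns then remove the remaining dimensions one at a time. Independent samples give a single forcing family of $\mathcal O(q^2)$ patterns of polynomial size.

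The exact additive constant remains open. For $q=1$ the lower bound is attained by the edge and the 4-cycle. We also do not know whether $q(q+3)/2+\mathcal O(1)$ patterns of polynomial size suffice, or whether the family of Theorem 11 can be constructed in deterministic polynomial time.

## A Proofs

### A.1 Proof of Proposition 2

Let $D=d_q-1$. Let $\Omega\subseteq\mathbb R^D$ be the open set of parameters with positive step sizes $\alpha_i$, values $\beta_{ij}\in(0,1)$, and pairwise distinct degrees $\delta_i$. It has full measure among all parameters.

Within $\Omega$, the densities determine the parameters up to the order of the steps. Stars give the moments of the degree distribution, and hence the $\delta_i$ and $\alpha_i$. Double stars give $\sum_{i,j}\alpha_i\alpha_j\beta_{ij}\delta_i^k\delta_j^l$ for all $k,l\ge0$, and hence the $\beta_{ij}$.

There are countably many finite families, so it suffices to treat one family $\mathcal F$ with $|\mathcal F|\le D$. Its densities define a polynomial map $T$ on $\Omega$. Let $\rho$ be the maximal rank of its Jacobian. This rank is attained on an open set of full measure, and we take $W$ in that set.

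If $\rho<D$, the constant rank theorem shows that the fibre of $T$ through $W$ is infinite. At most $q!$ of its points are weakly isomorphic to $W$, so $W$ is not forced.

If $\rho=D$, then $|\mathcal F|=D$ and $T$ is locally invertible at $W$. Let $v(F)$ count the non-isolated vertices of $F$. For $\gamma<1$ close to one, there is a $W'\in\Omega$ with $t(F,W')=\gamma^{-v(F)}t(F,W)$ for all $F\in\mathcal F$. Shrink $W'$ to $[0,\gamma]^2$ and extend it by zero. The resulting graphon agrees with $W$ on $\mathcal F$. Unlike $W$, it has degree zero on a set of positive measure, so some star separates the two. ∎

### A.2 Proof of Lemma 6

For $z\in[0,1]^\Delta$ put $b_x(z)=\prod_kU(x,z_k)$ and $c(z)=\int b_x(z)\,dx$. In analogy with (2), let
$$p(x)=\int b_x(z)c(z)^{\Delta-1}dz,\qquad \Phi_x=p(x)^{1/2}\,b_x\,c^{(\Delta-2)/2}\in L^2([0,1]^\Delta).$$
Let $A$ be the positive semi-definite integral operator with kernel $\langle\Phi_x,\Phi_y\rangle$, and let $\lambda_1,\lambda_2,\dots$ be its eigenvalues. Integrating over the links and petals gives $t(N_\ell,U)=\sum_j\lambda_j^\ell$ for $\ell\ge2$.

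By assumption, the summable sequence $(\lambda_j^2)$ has the same first $r+1$ power sums as the $r$ squared eigenvalues of the matrix $ZK$ of $W$. By Newton's identities, the first $r+1$ elementary symmetric functions agree too. The last of them is zero, so at most $r$ of the $\lambda_j$ are non-zero. The others show that the non-zero $\lambda_j$ are exactly the eigenvalues of $ZK$.

We have $A=T^*T$ for the operator $Tf=\int f(x)\Phi_x\,dx$, so $T$ has rank $r$. If $\psi$ is orthogonal to the range of $T$, then $\langle\Phi_x,\psi\rangle=(T^*\psi)(x)=0$ for almost all $x$. Taking a countable basis of such $\psi$, we find that almost all $\Phi_x$ lie in one $r$-dimensional space.

By Fubini's theorem, for almost all $x$ the function $b_x$ vanishes almost everywhere on $\{c=0\}$. For such $x$ with $U_x\ne0$ we have $p(x)>0$, and linear independence of the $b_x$ passes to the $\Phi_x$. Since $b_x=U_x^{\otimes\Delta}$, any $r+1$ non-zero, pairwise non-proportional rows would give $r+1$ independent vectors $\Phi_x$. Outside a null set, the rows therefore have at most $r$ directions.

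By Lemma 4, $U$ is a degree-corrected model with $r'\le r$ classes. Its matrix $ZK$ has $r'$ positive eigenvalues, whose squares have the power sums $t(N_{2j},U)$. Newton's identities again give $r'=r$ and equality of the two spectra. ∎

### A.3 Proof of Theorem 8

We use the following form of the Schwartz–Zippel lemma.

**Lemma 13.** *Let $E(n_1,\dots,n_k)=\sum_j\gamma_j\prod_{l=1}^k\beta_{jl}^{n_l}$ be a non-empty finite sum with non-zero real $\gamma_j$ and pairwise distinct positive vectors $\beta_j$. Suppose that each coordinate of these vectors takes at most $T$ values. For $n$ uniform in $[L]^k$, we have $\Pr(E(n)=0)\le kT/L$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Group the terms by their last base, so that $E=\sum_\beta E_\beta(n_1,\dots,n_{k-1})\beta^{n_k}$. A fixed non-empty group $E_\beta$ vanishes with probability at most $(k-1)T/L$. If it does not vanish, $E$ is a non-trivial combination of at most $T$ real exponentials in $n_k$. By Rolle's theorem it has fewer than $T$ zeros. ∎

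We now prove the theorem. Primes denote the data of $\theta'$.

*Step 1: contracting the rings.* For a skeleton $H$ let
$$I(H,\theta)=\sum_{\varphi:V(H)\to[r]}\ \prod_{uv\in E(H)}C_{\varphi(u)\varphi(v)}\prod_{u,k}g_k(\varphi(u))^{n_{u,k}},$$
where $n_{u,k}$ is the number of marks of type $k$ on $u$. We claim that if $I(H,\theta)\ne I(H,\theta')$, then random wire lengths give a separating pattern with probability at least $1-\eta/2$.

Choose a polynomial $P(x)=\sum_{\ell\ge1}c_\ell x^\ell$ with $P(\lambda)=1/\lambda$ at all eigenvalues of $ZK$ and $Z'K'$. Both matrices are diagonalisable, so
$$\sum_\ell c_\ell\,K(ZK)^\ell=Z^{-1},$$
and likewise for $\theta'$. The density is linear in the matrix of each wire. Taking this combination for every wire thus replaces all wires by $Z^{-1}$, with the same coefficients for both parameters.

After the replacement, vertices joined by wires must receive the same class $i$. We collect the factors.

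- A ring vertex has degree $3\Delta$. Together with the next wire of its ring, it contributes $m_i(1)/Z_{ii}=1/p_i$.
- An edge of $H$ with its $2\Delta$ ring vertices therefore contributes $(B_{ij})^{\Delta^2}(p_ip_j)^{-\Delta}=C_{ij}$.
- A mark of type 1 contributes $1/(p_i^2Z_{ii})=g_1(i)$.
- A mark of type $k\ne1$ contributes $m_i(k)p_i^{2k}/(p_iZ_{ii})=g_k(i)$.

The result is $I(H,\theta)$. Hence $t(F,\theta)-t(F,\theta')$ is not the zero function of the $w$ wire lengths. It is an exponential sum whose bases are among the at most $2q$ positive eigenvalues of $ZK$ and $Z'K'$. By Lemma 13, it vanishes with probability at most $2qw/\lceil4qw/\eta\rceil\le\eta/2$.

*Step 2: the random skeleton.* Let $n_{uv,\ell}$ be the number of paths of length $\ell$ that replace $uv$. Summing over their inner vertices gives
$$I(H,\theta)=\sum_{\varphi:V(J)\to[r]}\ \prod_{uv\in E(J),\,\ell\in\Lambda}\big((C^\ell)_{\varphi(u)\varphi(v)}\big)^{n_{uv,\ell}}\prod_{u,k}g_k(\varphi(u))^{n_{u,k}}. \tag{4}$$
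All exponents are positive. So only those $\varphi$ contribute whose bases are all positive, and we call them *admissible*.

The double cover has at most $2q$ vertices. For $\ell\in\Lambda$, the entry $(C^\ell)_{ij}$ is therefore positive exactly if the left copy of $i$ and the right copy of $j$ lie in one component. This describes the admissible maps.

- Under $\mathcal D^{\rm bip}_{h,\eta}$, they are the side-preserving maps from $V(J)$ into a single component of the double cover.
- Under $\mathcal D^{\rm odd}_{h,\eta}$, they are the maps from $V(J)$ into a single non-bipartite component of $\Gamma(\theta)$. A loop counts as an odd cycle.

In either case, call these components *relevant*.

The difference $I(H,\theta)-I(H,\theta')$ is an exponential sum in at most $2q^3+2q(2q+1)\le8q^3$ variables, with at most $2q^2$ bases per variable. Unless all its terms cancel, Lemma 13 shows that it vanishes with probability at most $16q^5/L\le\eta/2$. Together with Step 1 this gives the claimed bound. It remains to rule out complete cancellation.

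*Step 3: complete cancellation.* Suppose that the admissible maps of $\theta$ and $\theta'$ give the same multiset of base vectors in (4). We show that the relevant components agree, with multiplicities.

The symmetric matrices $C$ and $C'$ have at most $2q$ non-zero eigenvalues in total. Choose a polynomial $R$ of degree below $2q$ with $R(x^2)=x^{-2q}$ at each of them. Then $C=C^{2q+1}R(C^2)$, and likewise for $C'$. This expresses $C$ and $C'$ by the same linear combination of their powers with exponents in $\Lambda$. Hence the two multisets of *records*
$$\Big(\big(g(\varphi(u))\big)_{u\in V(J)},\ \big(C_{\varphi(u)\varphi(v)}\big)_{uv\in E(J)}\Big)$$
of admissible maps agree as well.

Isomorphic components yield the same records, so we may remove isomorphic pairs of relevant components, one from each parameter. Suppose that some component remains, and let $Q$ be a remaining one with the most vertices. The base graph is large enough to have an admissible map $\varphi$ onto $Q$. Some admissible map $\psi$ into a remaining component $Q'$ of the other parameter has the same record.

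For each vertex $i$ of $Q$, choose $u_i\in\varphi^{-1}(i)$. The map $i\mapsto\psi(u_i)$ preserves vertex labels, the entries of $C$ including zeros, and sides where present. It is injective. Indeed, two vertices with the same image lie on the same side, if there are sides, and have the same label and the same row of $C$. By (3) they have the same row of $B$, so they coincide. By the maximality of $Q$, the map is an isomorphism onto $Q'$. This contradicts the removal of all isomorphic pairs.

In case (a), complete cancellation thus makes the double covers isomorphic, contrary to $\theta\not\sim\theta'$.

In case (b), it makes the non-bipartite components of $\Gamma(\theta)$ and $\Gamma(\theta')$ agree. Remove their covers from the two double covers, which are isomorphic by assumption. Ignoring sides, what remains consists of two copies of every bipartite component. So the bipartite components agree too, contrary to $\theta\not\simeq\theta'$. ∎

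### A.4 Proof of Theorem 11

Fix one of the two distributions and let $k=\kappa q^2$. Let $Y$ be the set of pairs in $\Theta_{2q}\times\Theta_{2q}$ that one draw separates with probability at least $1-\eta$. We bound the probability $\varepsilon$ that some pair in $Y$ is separated by none of the $k$ draws.

Pad all parameters with zeros to $q$ classes, which does not change the densities of our patterns. Each difference $t(F,\theta)-t(F,\theta')$ is then a polynomial in $v=5q^2+q$ variables of degree at most $\delta=\operatorname{poly}(q)$. The *zero pattern* of a list of polynomials at a point is the set of indices of those that vanish there. Rónyai et al. (2001) show that $n$ polynomials of degree at most $\delta$ in $v$ variables have at most
$$\binom{n\delta+v}{v}\le(n\delta+1)^v$$
zero patterns.

Make $k/\eta=3(q+1)k$ further draws, for a total of $n=(3q+4)k$. Suppose that the first $k$ draws all fail on some pair in $Y$, and fix such a pair. By Markov's inequality, with probability at least $1/2$ at most $2k$ of the further draws fail on it. So with probability at least $\varepsilon/2$, some zero pattern of size at most $3k$ contains $[k]$.

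Randomly reordering the $n$ draws does not change their joint distribution. A fixed set of at most $3k$ draws covers the first $k$ positions with probability at most $(3k/n)^k\le(q+1)^{-k}$. Therefore
$$\varepsilon\le2(n\delta+1)^v(q+1)^{-k}.$$
Here $v\le6q^2$, and $n\delta+1\le\kappa(q+1)^{\kappa_0}$ for an absolute constant $\kappa_0$. A sufficiently large absolute constant $\kappa$ gives $\varepsilon\le2^{-q^2-1}$ for all $q\ge1$. With probability at least $1-2^{-q^2}$, the two samples thus separate all pairs covered by Theorem 8.

Assume this event, and let $U$ agree on $\mathcal F$ with a $q$-step graphon $W$. By Lemma 6, $U$ is a degree-corrected model with as many classes as $W$. If there are no classes, both graphons are zero. Otherwise the first sample gives $\theta_{2q}(U)\sim\theta_{2q}(W)$, and the second gives $\theta_{2q}(U)\simeq\theta_{2q}(W)$. Each measure of $W$ consists of at most $q$ atoms, so the corresponding measures coincide by Lemma 5. By (1), $U$ and $W$ are weakly isomorphic. ∎
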